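# THE MAXIMUM PRINCIPLE AND THE TOPOLOGY OF THE SET OF ADMISSIBLE CONTROLS, FOR PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems with $C^2$ data, fixed endpoints, and finitely many mixed inequality constraints that cut out a compact set. Neither regularity nor convexity is assumed. We write the Dubovitskii–Milyutin maximum principle for generalized (sliding) processes, allowing all phase points over the trajectory. We then show that the sublevel sets of the cost change their topology only at the costs of its solutions. This is proved for generalized processes in the weak topology, and for strictly admissible nondegenerate continuous controls in the uniform topology. In the second case, $d$-parameter families require, outside the support of the process, only phase points of Morse index at most $d+1$. Points with several active constraints are given index zero. The bound $d+1$ is sharp. Minimax theorems follow. We also prove a continuation theorem for families of problems that start from a linear-convex one.

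---

This note concerns the functional

$$I=\int_0^1F(t,x,u)\,dt,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,$$

under finitely many constraints

$$\dot x=f(t,x,u),\qquad x(0)=x_0,\quad x(1)=x_1,\qquad G_i(t,x,u)\le0 .$$

Dubovitskii and Milyutin [1] found the condition that holds at a minimum when the constraints are not regular. Their adjoint equation contains a measure, carried by the phase points in the closure in measure of the control. We ask the corresponding global question: what can prevent a whole family of admissible controls from being deformed continuously to a lower cost?

Only solutions of the maximum principle can do so, provided that phase points outside the closure in measure are also admitted. For nondegenerate continuous controls, the dimension of the family bounds the Morse index of the additional phase points.

**Assumptions.** The functions $f,F,G_i$ are of class $C^2$. Put

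$$y=(t,x),\quad \hat f=(1,f),\quad y_0=(0,x_0),\quad y_1=(1,x_1),\quad G=\max_iG_i .$$

The set $Q=\{(y,u):0\le t\le1,\ G\le0\}$ is compact. Pure state constraints of any order are allowed.

A point of $Q$ is a *phase point* if some convex combination of the gradients $G_{iu}$ of the active constraints vanishes there. If exactly one constraint $G_i$ is active, the *index* of the phase point is the number of negative eigenvalues of $G_{iuu}$. Otherwise the index is defined to be zero.

Put $U(y)=\{u:G(y,u)<0\}$. A value $v\in U(y)$ is *reachable* from $(y,u)$ if, for all $(y',u')$ near $(y,u)$ with $u'\in U(y')$, the points $u'$ and $v$ lie in one component of $U(y')$. From a point of $Q$ that is not a phase point, the reachable values form the component of $U(y)$ adjacent to $u$. If all the sets $U(y)$ are connected, every $v\in U(y)$ is reachable.

**Processes.** A *generalized process* is a measurable family of probability measures $\rho_t$ together with a solution of $\dot x=\int f\,d\rho_t$. We identify it with the measure $\rho=\int_0^1\delta_{y(t)}\otimes\rho_t\,dt$. For an ordinary control, $\operatorname{supp}\rho$ is the closure in measure used in [1].

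Let $\mathcal R$ be the set of generalized processes with the given endpoints and with support in $Q$. It is compact and metrizable in the weak topology. The trajectory and the cost $I=\int F\,d\rho$ are continuous on it.

**Variations.** It is convenient to allow another time variable $\tau\in[0,1]$. Let $\rho_\tau$ be positive measures on a ball of $\mathbb R^r$, with masses between two positive constants. They define a trajectory and a cost by

$$\frac{dy}{d\tau}=\int\hat f(y,u)\,d\rho_\tau,\qquad y(0)=y_0,\qquad I=\int_0^1\!\!\int F\,d\rho_\tau\,d\tau .$$

If $y(1)=y_1$, passing from $\tau$ to $t$ gives a generalized process.

A *variation* $V$ consists of a vector function $\eta(\tau,u)$, a scalar function $\beta(\tau,u)$, and finitely many *needles* $(\zeta_j(\tau,u),v_j)$ with $\zeta_j\ge0$ and $v_j\in\mathbb R^r$. All these functions are continuous and have compact support. A small variation replaces $\rho_\tau$ by the image $\mu_\tau$ of the measure

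$$(1+\beta)\rho_\tau+\sum_j\Big(\int\zeta_j\,d\rho_\tau\Big)\delta_{v_j}\tag{1}$$

under the map $\Theta u=u+\eta(\tau,u)$. To first order, the trajectory changes by the solution of

$$\frac{d\bar y}{d\tau}=\int\Big(\hat f_y\bar y+\hat f_u\eta+\beta\hat f+\sum_j\zeta_j\hat f(y,v_j)\Big)d\rho_\tau,\qquad\bar y(0)=0.\tag{2}$$

The change $\bar I$ of the cost is the integral of the same expression with $F$ in place of $\hat f$. We also put $\bar G_i(\tau,u)=G_{iy}\bar y+G_{iu}\eta$. The variations form a convex cone, on which $\bar y,\bar I,\bar G_i$ are linear.

We use a standard property of relaxed equations [16]. For linear combinations of finitely many fixed variations, $y$ and $I$ are $C^1$ functions of the coefficients near zero. These functions and their derivatives depend continuously on the measure $\rho_\tau d\tau$ in the weak topology, as long as masses and supports stay bounded.

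A process is *nondegenerate* if $\bar y(1)$ takes every value on variations without needles. This does not depend on the time variable. By density, bounded measurable $\eta,\beta$ may be used to check it. Nondegeneracy follows from controllability of the linearized equation, which is the condition imposed in [1].

Let $\mathcal A$ be the set of continuous controls whose process has the given endpoints, is nondegenerate, and satisfies $G<0$ for all $t$. Give $\mathcal A$ the uniform topology. Denote by $\mathcal R^c$ and $\mathcal A^c$ the subsets on which $I<c$.

## I.

Let $\rho\in\mathcal R$. Put $K=\{(y(t),u)\in Q\}$, $K_i=K\cap\{G_i=0\}$, and $H=\psi\cdot\hat f-\alpha F$.

We call $\rho$ an *extremal* if there are a number $\alpha\ge0$, a function $\psi=(\psi_t,\psi_x)$ of bounded variation, and measures $\lambda_i\ge0$ on $K_i$ such that

$$\alpha+|\psi(1+)|+\sum_i\|\lambda_i\|=1,\tag{3}$$

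$$-d\psi=\int_u\Big(H_y\,d\rho-\sum_iG_{iy}\,d\lambda_i\Big),\tag{4}$$

$$H_u\,\rho=\sum_iG_{iu}\,\lambda_i,\tag{5}$$

and, for $\rho$-almost all $(y(t),u)$,

$$H(y(t),u)=0,\qquad H(y(t),v)\le0\quad\text{for all $v$ reachable from }(y(t),u).\tag{6}$$

The extremal is *full* if the inequality in (6) holds for all $v\in U(y(t))$.

Write $\lambda_i=m_i\rho+\lambda_i^s$ with $\lambda_i^s$ singular to $\rho$. Then (5) splits into $H_u=\sum m_iG_{iu}$ and $\sum G_{iu}\lambda_i^s=0$. So the singular parts are carried by phase points, and their contribution to (4) corresponds to the measure $\nu$ of [1].

The extremal is *of class $q$* if the $\lambda_i$ can be chosen so that, outside $\operatorname{supp}\rho$, they are carried by phase points of index at most $q$. Every extremal is of class $r$.

**Theorem 1.** *Let $a\le b$, and suppose that no full extremal of class $0$ has cost in $[a,b]$. Then, for all small $\theta\ge0$, the inclusion $\mathcal R^{a-\theta}\subset\mathcal R^{b+\theta}$ is a homotopy equivalence.*

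**Theorem 2.** *Let $a\le b$ and $d\ge0$, and suppose that no extremal of class $d+1$ has cost in $[a,b]$. Then the following holds for all small $\theta\ge0$. Let $S$ be a compact polyhedron of dimension at most $d$, and let $S_0\subset S$ be closed. Every continuous map*

$$(S,S_0)\to(\mathcal A^{b+\theta},\mathcal A^{a-\theta})$$

*is homotopic, through maps of pairs, to a map into $\mathcal A^{a-\theta}$. In particular, if no extremal at all has cost in $[a,b]$, the inclusion is a weak homotopy equivalence.*

*For every $d$, the first assertion becomes false if class $d+1$ is replaced by class $d$.*

**Corollary.** *With $S,S_0$ as above, fix a homotopy class relative to $S_0$ of maps $S\to\mathcal A$. Let $c$ be the infimum of $\max_SI$ over this class. If $S_0$ is empty or $c>\max_{S_0}I$, then $c$ is the cost of an extremal of class $d+1$. For maps into $\mathcal R$, the corresponding value is the cost of a full extremal of class $0$.*

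For example, if $\mathcal A$ is nonempty, $\inf_{\mathcal A}I$ is the cost of an extremal of class $1$, whether or not it equals $\min_{\mathcal R}I$. Also, two strict local minima in one path component of $\mathcal R$ force a third extremal. Although it is found by a mountain pass, this extremal satisfies the full maximum condition.

**Theorem 3.** *Let the data depend on $s\in[0,1]$, continuously together with their first derivatives. Suppose that the sets $Q$ are uniformly bounded and $|f|\le C(1+|x|+|u|)$. Suppose that, for $s=0$, the function $f$ is affine and $F,G_i$ are convex in $(x,u)$, and $\mathcal R\ne\emptyset$. Then there is a compact connected set of tuples $(s,\rho,\alpha,\psi(1+),\lambda)$, each a full extremal of problem $s$ with its multipliers. This set contains a minimizer for $s=0$, and it contains either a point with $s=1$ or a point with $\alpha=0$.*

Conditions (3)–(6) can degenerate in the familiar way (compare [5]). For instance, every process satisfies them if a phase point lies over an endpoint. Theorems 1 and 2 give information only about levels that carry no extremal of the relevant class.

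## II.

Fix $q\ge0$ and a process $\rho^0\in\mathcal R$, with trajectory $y^0$, that is not an extremal of class $q$. We construct a descent on a neighborhood of $\rho^0$.

For Theorem 1, read "full extremal" throughout and declare every $v\in U(y)$ reachable. In either reading, the points from which a given $v$ is reachable form an open set. We allow only needles for which $v_j$ is reachable from $(y^0(\tau),u)$ whenever $(\tau,u)\in\operatorname{supp}\zeta_j$.

Let $W$ be the set of phase points in $K\setminus\operatorname{supp}\rho^0$ of index greater than $q$. For each point of $W$, with active constraint $G_i$, choose a subspace $E\subset\mathbb R^r$ of dimension $q+1$ and numbers $c,R>0$. We require that the closed ball $P$ of radius $2R$ about the point has these properties:

- $P$ does not meet $\operatorname{supp}\rho^0$;
- the other constraints are negative on $P$;
- $G_{iuu}(e,e)\le-2c$ on $P$ for all unit vectors $e\in E$.

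Then choose a concentric closed ball $P'$ of radius $R'\le R$ on which $|G_{iu}|\le cR/2$. The concentric open ball of radius $R'/4$ is called a *core*.

**Lemma 1.** *There are a finite union $O$ of cores and variations $V_0,V_k^\pm$ of $\rho^0$ with the following properties.*

1. *$V_k^\pm$ gives $\bar y(1)=\pm e_k$, where $e_k$ runs through the standard basis of $\mathbb R^{1+n}$.*
2. *$V_0$ gives $\bar y(1)=0$, $\bar I<-1$, and $\bar G_i<-1$ on $K_i\setminus O$.*
3. *$V_0$ is the sum of a variation and a positive multiple of $\sum_k(V_k^++V_k^-)$.*

*Proof.* Consider triples $(\alpha,\psi_1,\lambda)$, with $\alpha\ge0$ and $\lambda_i\ge0$ on $K_i$, normalized as in (3), such that

$$\alpha\bar I+\sum_i\int\bar G_i\,d\lambda_i-\psi_1\cdot\bar y(1)\ge0\quad\text{for all variations.}\tag{7}$$

Define $\psi$ by (4) with $\psi(1+)=\psi_1$. By (2) and integration by parts, the left side of (7) equals

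$$\sum_i\int G_{iu}\eta\,d\lambda_i-\int\Big(H_u\eta+\beta H+\sum_j\zeta_jH(y^0,v_j)\Big)d\rho^0 .$$

Hence (7) implies (5) and (6). For the inequality in (6), a countable dense set of values $v$ suffices, since the values reachable from a given point form an open set.

For each finite union $O$ of cores, the triples satisfying (7) and $\lambda(O)=0$ form a weakly compact set. If all these sets were nonempty, they would have a common element. Its measures would vanish on $W$, and $\rho^0$ would be an extremal of class $q$. So we can fix $O$ for which there is no such triple.

The convex cone of all $\bar y(1)$ is then the whole space, since otherwise (7) would hold with $\alpha=0$, $\lambda=0$. This gives $V_k^\pm$.

Suppose that no variation with $\bar y(1)=0$ has $\bar I<0$ and $\bar G_i<0$ on $K_i\setminus O$. Separation in $\mathbb R\times\prod_iC(K_i\setminus O)$ gives nonnegative $(\alpha,\lambda)\ne0$ such that $L=\alpha\bar I+\sum\int\bar G_i\,d\lambda_i$ is nonnegative whenever $\bar y(1)=0$. The convex cone $\{(L+p,\bar y(1)):p\ge0\}$ misses $(-1,0)$, so some nonzero linear form is nonnegative on it. Its first coefficient is positive, because $\bar y(1)$ takes all values. This gives (7), a contradiction.

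So a variation with these strict inequalities exists. Add to it a small multiple of $\sum(V_k^++V_k^-)$ and rescale. ∎

Number the chosen cores by $l=1,\dots,L$, and attach this subscript to their data.

**Lemma 2.** *There are a closed neighborhood $\mathcal N$ of $\rho^0$ in $\mathcal R$, a number $\varepsilon_0>0$, and a continuous map $T:\mathcal N\times[0,\varepsilon_0]\to\mathcal R$ such that*

$$T(\rho,0)=\rho,\qquad I(T(\rho,\varepsilon))\le I(\rho)-\varepsilon .$$

*For $\varepsilon>0$ the process $T(\rho,\varepsilon)$ is nondegenerate.*

*Proof.* Below, $\bar y,\bar I,\bar G_i$ refer to $V_0$ at $\rho^0$, and $y$ is the trajectory of $\rho$. The symbol $o(1)$ refers to $(\rho,\varepsilon)\to(\rho^0,0)$ and is uniform in $\tau$ and in bounded $u$. Put $M=1+\max|\bar G_i|$, the maximum being over $i$, $\tau$, and all $u$ that occur in $Q$. We shrink $\mathcal N$ and $\varepsilon_0$ as needed.

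(a) *Splitting.* The variation $V_0$ may violate the constraints in $O$. So we first move the mass of $\rho$ that lies there to points with enough slack.

Fix a unit vector $e\in E_l$. For $p=(y,u)\in P_l'$, let $\sigma_-\le0\le\sigma_+$ be the roots of

$$c_l\sigma^2-(G_{iu}(p)e)\,\sigma-M\varepsilon=0 .$$

For small $\varepsilon$ we have $|\sigma_\pm|\le R_l$, and Taylor's formula gives

$$G_i(y,u+\sigma_\pm e)\le G_i(p)-M\varepsilon .\tag{8}$$

Let $\kappa_l$ be the probability measure on the two points $u+\sigma_\pm e$ with mean $u$. Its variance is $-\sigma_+\sigma_-=M\varepsilon/c_l$. It is weakly continuous in $(p,\varepsilon)$ and equals $\delta_u$ at $\varepsilon=0$.

Take continuous $\chi_l\ge0$ supported in $P_l'$, with $\sum\chi_l\le1$ everywhere and $\sum\chi_l=1$ on $O$. In $\rho_\tau$, replace each $\delta_u$ by

$$\Big(1-\sum_l\chi_l\Big)\delta_u+\sum_l\chi_l\kappa_l,$$

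evaluated at $p=(y(\tau),u)$. Call the result $\rho_\tau^\varepsilon$. Means are preserved and $f,F$ are $C^2$. By Gronwall's inequality, the trajectory and the cost therefore change by at most $C\varepsilon\,\rho(\bigcup P_l)$. This is $\varepsilon\,o(1)$, because the closed set $\bigcup P_l$ misses $\operatorname{supp}\rho^0$.

(b) *The endpoint.* For $\xi\in\mathbb R^{1+n}$, apply to $\rho^\varepsilon_\tau$ the variation

$$\varepsilon V_0+\sum_k(\xi_k^+V_k^++\xi_k^-V_k^-),$$

where $\xi_k^\pm$ are the positive and negative parts of $\xi_k$. Let $\Phi(\xi)$ be the resulting endpoint minus $y_1$. The derivatives of the endpoint with respect to the coefficients of $V_k^\pm$ are close to $\pm e_k$. So $\xi-\Phi(\xi)$ has Lipschitz constant at most $1/2$ on a fixed small ball. Moreover $\Phi(0)=\varepsilon\,o(1)$.

Hence $\Phi$ has a unique zero in this ball. It is continuous in $(\rho,\varepsilon)$ and has size $\varepsilon\,o(1)$. Let $\mu_\tau$, $\Theta$, $y^\varepsilon$ correspond to this zero, and let $T(\rho,\varepsilon)$ be the resulting generalized process. Then $y^\varepsilon=y+\varepsilon(\bar y+o(1))$, and the cost changes by $\varepsilon(\bar I+o(1))\le-\varepsilon$.

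(c) *The constraints.* We have

$$G_i(y^\varepsilon(\tau),\Theta u)=G_i(y(\tau),u)+\varepsilon\big(\bar G_i(\tau,u)+o(1)\big).$$

By compactness, there is $\delta>0$ such that, for all $\rho$ near $\rho^0$:

- $\bar G_i(\tau,u)<-1$ if $(y(\tau),u)\in Q\setminus O$ and $G_i(y(\tau),u)\ge-\delta$;
- $G(y(\tau),v_j)\le-\delta$, and $v_j$ is reachable from $(y(\tau),u)$, for $(\tau,u)\in\operatorname{supp}\zeta_j$;
- on each $P_l$, the constraints inactive at its center are at most $-\delta$.

Take $M\varepsilon_0<\delta/2$. At points of $Q$, each $G_i$ increases by at most $M\varepsilon$. At points of $Q\setminus O$ we have more:

$$G(y^\varepsilon(\tau),\Theta u)\le\max\{G(y(\tau),u),-\delta/2\}.\tag{9}$$

The mass of $\mu_\tau$ is of three kinds. Unsplit mass comes from outside $O$, and (9) applies to it. For split mass, (8) compensates the increase of $G_i$, and the other constraints stay below $-\delta/2$. At the needles, all constraints stay below $-\delta/2$. Thus mass originating at $p$ ends where $G\le\max\{G(p),-\delta/2\}$. In particular $T(\rho,\varepsilon)\in\mathcal R$.

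(d) *Nondegeneracy.* Let $\varepsilon>0$. By property 3 of Lemma 1, the derivative of the measure (1) with respect to the coefficient of $V_k^+$ is bounded in absolute value by a constant times (1) itself. So the corresponding derivative of the endpoint is also produced by some bounded measurable pair $(\eta,\beta)$ applied to $\mu_\tau$. These derivatives are close to the $e_k$, so they span $\mathbb R^{1+n}$. ∎

## III.

Now let $q=d+1$, and use the original meaning of reachability. We show that $d$-parameter families of continuous controls can follow the map $T$. The first lemma is where the dimension of the family meets the index.

**Lemma 3.** *There are $\ell,\delta_1>0$ with the following property. Let $p=(y,u)$ be a continuous map from a compact polyhedron of dimension at most $q$ into $\mathbb R^{1+n+r}$, and let $\theta>0$. Then there is a homotopy $p_h=(y,u_h)$, $0\le h\le1$, with $u_0=u$ and $|u_h-u|\le\ell$, such that:*

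1. *$G(p_h)\le\max\{G(p),-\delta\}+\theta$;*
2. *$G(p_1)\le-\delta_1$ wherever $\operatorname{dist}(p,O)\le\ell$ and $G(p)\le\delta_1$.*

*Proof.* We may assume $L\ge1$. Put

$$\ell=\tfrac14\min_lR_l',\qquad 3\delta_1=\min\{\delta,\ \min_lc_l(\ell/L)^2\}.$$

Let $0\le\varphi_l\le1$ be continuous, supported in $P_l'$, and equal to $1$ on the concentric ball of radius $3R_l'/4$.

We make $L$ successive moves. At move $l$, consider the orthogonal projection of $-G_{iu}$ onto $E_l$ along the current map. Since $\dim E_l=q+1$, it can be approximated uniformly by a piecewise linear map that never vanishes. Normalizing that map gives a continuous unit field $e\in E_l$ with $G_{iu}e\le\theta'$, where $\theta'>0$ is as small as we wish.

Move $u$ to $u+\sigma e$, with $\sigma$ increasing from $0$ to $\varphi_l\ell/L$. Points that move stay in $P_l$, and $G_i$ increases there by at most $\theta'\sigma-c_l\sigma^2$. This proves 1.

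A point that starts within $\ell$ of the $l$-th core has $\varphi_l=1$ at move $l$. There $G_i$ drops by at least $3\delta_1$, up to an arbitrarily small error. The other moves raise $\max\{G,-\delta\}$ by arbitrarily little. This proves 2. ∎

The next lemma is a form of convex integration [10].

**Lemma 4.** *Let $\Sigma$ be a compact metric space, and write $z=(\sigma,\tau)\in\Sigma\times[0,1]$. Let $\gamma(z)\in\mathbb R^r$ be continuous. Let $\mu_z$ be nonzero, finitely supported positive measures, weakly continuous in $z$. Suppose that:*

1. *for each $\sigma$, the measures $\mu_z$ define a nondegenerate process whose trajectory $y(z)$ ends at $y_1$;*
2. *there is a compact set $C$ of pairs $(z,w)$, containing all pairs with $w\in\operatorname{supp}\mu_z$, such that $\gamma(z)$ and $w$ lie in one component of $U(y(z))$ for all $(z,w)\in C$;*
3. *$\mu_z=\delta_{\gamma(z)}$ for $\sigma$ in a closed set $\Sigma_0$.*

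*Then this family of processes is a uniform limit, in $\mathcal R$, of continuous families $\Sigma\to\mathcal A$ whose controls equal $\gamma$ on $\Sigma_0$.*

*Proof.* By compactness of $C$, there is $\delta_2>0$ such that all the connections in 2 can be made within $\{G<-\delta_2\}$.

By nondegeneracy and compactness, one finite-dimensional space of pairs $(\eta,\beta)$ gives all values of $\bar y(1)$ for every $\sigma$. In it choose $(\eta,\beta)$, linear in $\xi\in\mathbb R^{1+n}$ and continuous in $\sigma$, so that $\bar y(1)=\xi$. Both $\delta_2$ and these pairs are fixed before the approximations below.

Put $Z_0=\Sigma_0\times[0,1]$. Near a point $z_0\notin Z_0$, the measure $\mu_z$ is close to $\mu_{z_0}$. The paths from $\gamma(z_0)$ to the atoms of $\mu_{z_0}$, corrected linearly so as to start at $\gamma(z)$, remain in $\{G(y(z),\cdot)<-\delta_2\}$. Near $Z_0$, the measure $\mu_z$ is close to $\delta_{\gamma(z)}$. A partition of unity therefore approximates $\mu_z$ uniformly, as closely as we wish, by

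$$b_0(z)\,\delta_{\gamma(z)}+\sum_{j=1}^Jb_j(z)\,\delta_{w_j}.$$

Here the $b_j\ge0$ are continuous and the $w_j$ are fixed points. For $j\ge1$, the support of $b_j$ lies in an open set $N_j$ whose closure misses $Z_0$. On $N_j$ there is a continuous family of paths from $\gamma(z)$ to $w_j$ in $\{G<-\delta_2\}$.

Take cutoffs $0\le\chi_j\le1$ supported in $N_j$ and equal to $1$ on $\operatorname{supp}b_j$. Divide the circle $\mathbb R/\mathbb Z$ into $J$ arcs, starting at $\vartheta_0=0$. Define a loop $\Gamma(z,\vartheta)$ based at $\gamma(z)$. On the $j$-th arc it runs along the fraction $\chi_j(z)$ of the $j$-th path, turns at the midpoint $\vartheta_j$ of the arc, and comes back. Put

$$\omega(z,\vartheta)=\sum_{j=0}^Jb_j(z)k_j(\vartheta),$$

where $k_j$ is a positive continuous probability density concentrated near $\vartheta_j$. The image $\mu_z'$ of $\omega\,d\vartheta$ under $\Gamma(z,\cdot)$ is then uniformly close to $\mu_z$. Near $Z_0$ the loop is constant and $b_0=1$. There we interpolate $\omega$ so that it equals $1$ on $Z_0$, which does not change $\mu'_z$.

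Now solve

$$\frac{dy}{d\tau}=\omega\,\big(1+\beta(\tau,\Gamma)\big)\,\hat f\big(y,\Gamma+\eta(\tau,\Gamma)\big),\qquad y(0)=y_0,$$

with $\omega$ and $\Gamma$ evaluated at $\vartheta=N\tau$. This is the variation $(\eta,\beta)$ applied to the measures $\omega\delta_\Gamma$. As $N\to\infty$, the measures $\omega\delta_\Gamma\,d\tau$ converge weakly to $\mu'_z\,d\tau$, uniformly in $\sigma$.

Choose first $\mu'$ close to $\mu$, and then $N$ large. On a fixed ball of values $\xi$, the derivative $\partial y(1)/\partial\xi$ is within $1/2$ of the identity. At $\xi=0$, the error $y(1)-y_1$ is arbitrarily small. The contraction principle gives a continuous, arbitrarily small $\xi(\sigma)$ with $y(1)=y_1$, and $\xi=0$ on $\Sigma_0$.

Since $dt/d\tau>0$, the control $\Gamma+\eta$ is a continuous function of $(\sigma,t)$. It satisfies $G<-\delta_2/2$, and its process is close to the given one. That process is nondegenerate because $\partial y(1)/\partial\xi$ is invertible. ∎

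Decrease $\varepsilon_0$ so that $M\varepsilon_0<\delta_1$, and so that $(y(\tau),u)\mapsto(y^\varepsilon(\tau),\Theta u)$ moves points by less than $\ell$. This choice does not depend on any family of controls.

**Lemma 5.** *Let $s\mapsto u_s\in\mathcal A$ be continuous on a compact polyhedron $S$ of dimension at most $d$, with processes $\rho_s$. Put $S'=\{s:\rho_s\in\mathcal N\}$, and let $0<\varepsilon_1\le\varepsilon_0$. Then there are homotopies $u_{s,h}\in\mathcal A$, for $s\in S'$ and $0\le h\le1$, with $u_{s,0}=u_s$, whose processes are uniformly as close as desired to*

$$T\big(\rho_s,\ \varepsilon_1(2h-1)^+\big).$$

*Proof.* We apply Lemma 4 with $\Sigma=S'\times[0,1]$ and $\Sigma_0=S'\times\{0\}$.

For $h\le1/2$, put $\mu=\delta_{u_s(\tau)}$. Let $\gamma$ run through the homotopy of Lemma 3, applied to the map $(s,\tau)\mapsto(y_s(\tau),u_s(\tau))$. Its domain $S\times[0,1]$ has dimension at most $q$. For small $\theta$ this homotopy stays in $\{G<0\}$. Its final value $\gamma_s(\tau)$ either gives a point outside $O$ or satisfies $G\le-\delta_1$.

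For $h\ge1/2$, put $\varepsilon=\varepsilon_1(2h-1)$. Take $\mu$ from Lemma 2, and put $\gamma=\Theta\gamma_s(\tau)$. Then $\gamma\in U(y^\varepsilon(\tau))$, by (9) and the inequality $M\varepsilon<\delta_1$.

Conditions 1 and 3 of Lemma 4 hold. Condition 2 is clear for $h\le1/2$. For $h\ge1/2$, write $p=(y,u)=(y_s(\tau),u_s(\tau))$, and consider the following points $w$:

- $w=u$, if $p\notin O$;
- $w=u+\sigma_\pm e$, if $p\in P_l'$;
- $w=v_j$, if one of the preceding points, paired with $\tau$, lies in $\operatorname{supp}\zeta_j$.

The pairs $(z,\Theta w)$ form a compact set that contains all the atoms. Each $\Theta w$ lies in $U(y^\varepsilon)$, by part (c) of the proof of Lemma 2.

We first join $w$ to $\gamma_s(\tau)$ in $U(y)$. For $w=u$, use the homotopy of Lemma 3. For a split point, take the disk of radius $R_l$ about $u$ in $u+E_l$. The function $G_i$ is concave on this disk and negative on its boundary. So the inadmissible part of the disk is a compact convex subset of its interior. Its complement is connected, because $\dim E_l\ge2$, and it contains $u$ and $w$. For a needle, use reachability.

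Now apply $\Theta$ to the path just found, and regard it as lying over $y^\varepsilon$. On this new path $G\le M\varepsilon<\delta_1$. Also $G<0$ at its ends and, by (9), on the compact part at distance at least $\ell$ from $O$. Apply Lemma 3 to the path with small $\theta$. The final path lies in $U(y^\varepsilon)$, and so do the tracks of its two ends. Hence $\gamma$ and $\Theta w$ lie in one component of $U(y^\varepsilon)$. ∎

## IV.

*Proof of Theorems 1 and 2.* Take $q=0$ for Theorem 1 and $q=d+1$ for Theorem 2. Lemma 2 applies at every point of the compact set $\{a\le I\le b\}\subset\mathcal R$.

Choose finitely many of the resulting neighborhoods $\mathcal N_k$, with maps $T_k$. Choose continuous functions $0\le\phi_k\le1$ supported in their interiors, so that the interiors of the sets $\{\phi_k=1\}$ cover $\{a\le I\le b\}$. For small $\theta$ they also cover $\{a-\theta\le I\le b+\theta\}$.

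For a fixed small $\varepsilon>0$, perform in succession the homotopies

$$\rho\mapsto T_k\big(\rho,\ \varepsilon(2h\phi_k(\rho)-1)^+\big),\qquad0\le h\le1,\tag{10}$$

each extended by the identity outside $\mathcal N_k$. None of these maps increases the cost. If $\varepsilon$ is small, the total displacement is less than a Lebesgue number of the cover. Then every process with cost in $[a-\theta,b+\theta]$ undergoes at least one step with $\phi_k=1$, and its cost falls by at least $\varepsilon$.

Repeating the cycle finitely many times carries $\{I\le b+\theta\}$ into $\mathcal R^{a-\theta}$. The homotopy preserves every sublevel set. This proves Theorem 1.

Now take a family as in Theorem 2. Follow each step (10) by the homotopy of Lemma 5, applied to the current family and evaluated at $h\phi_k(\rho_s)$ in place of $h$. Controls with $s\notin S'$ are left fixed. There are finitely many steps, and the maps (10) are uniformly continuous. So the resulting homotopy in $\mathcal A$ can be made uniformly close, in $\mathcal R$, to the homotopy just constructed.

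Along that homotopy the cost stays below $b+\theta$ on $S$ and below $a-\theta$ on $S_0$. At its end the cost is below $a-\theta$ on $S$. By compactness these strict inequalities survive the approximation. This proves Theorem 2, apart from sharpness, which is shown in Part V. ∎

*Proof of the Corollary.* Suppose that there is no such extremal. Apply the construction with $a=b=c$, choosing the $\mathcal N_k$ disjoint from the image of $S_0$. A map with $\max I<c+\theta$ is then deformed, relative to $S_0$, to one with $\max I<c-\theta$. This contradicts the definition of $c$. ∎

## V.

We show that the bound on the index is sharp. Let $u=(v,w)\in\mathbb R\times\mathbb R^{d+1}$, and consider

$$\dot x=v,\qquad x(0)=x(1)=0,\qquad F=v^2+(|w|^2-3)^2,$$

$$G_1=1-x+\frac{v^2}{200}-|w|^2\le0,\qquad|w|^2\le4,\qquad v^2\le100,\qquad x^2\le4 .$$

All processes are nondegenerate, and $|x|\le\sqrt I/2$. Over trajectories with $I\le5$, the only phase points are those with $(x,v,w)=(1,0,0)$. Denote this triple by $p_*$. Its index is $d+1$. Over such trajectories, each component of $U(y)$ contains, for some $w'$ with $|w'|^2=3$, all points $(v',w')$ with $|v'|<10$.

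*No extremal of class $d$ has cost in $[3,5]$.* Suppose that there is one. By (4), $\psi_t$ is constant and $-d\psi_x$ is the time projection of $\lambda_1$. By (6), for $\rho$-almost all points other than $p_*$,

$$\psi_t=-\max_{|v'|\le10}(\psi_xv'-\alpha v'^2)\le0,\qquad\alpha(|w|^2-3)=0,$$

and $v$ attains this maximum. This applies in particular near $t=0$ and $t=1$. If $p_*$ carries mass of $\rho$, then $H=0$ gives $\psi_t=9\alpha$. There are three cases.

1. Let $\alpha=0$ and $\psi_t<0$. Then $p_*$ carries no mass and $|v|=10$ almost everywhere, so $I\ge100$.
2. Let $\alpha=0$ and $\psi_t=0$. The monotone function $\psi_x$ vanishes near both ends, and there are no phase points over the ends. So $\lambda_1=0$ and $\psi=0$. By (5) the other $\lambda_i$ vanish too, contrary to (3).
3. Let $\alpha>0$. Then $p_*$ carries no mass, so $|w|^2=3$ and $G_1<0$ on $\operatorname{supp}\rho$. Class $d$ now forces $\lambda_1=0$. Hence $\psi_x$ and $v$ are constant, so $v=0$ and $I=0$.

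Each case is contradictory.

*Nevertheless, a $d$-sphere in $\mathcal A^5$ cannot be deformed into $\mathcal A^3$.* Take for $x$ a smoothed tent of height slightly above $1$, constant near $t=1/2$, with $\int v^2dt<4.5$. Fix $\omega_0\in S^d$. For $\omega\in S^d$, let $w$ pass linearly from $\sqrt3\,\omega$ to $\sqrt3\,\omega_0$ on a very short interval about $t=1/2$, and keep it constant elsewhere. This family lies in $\mathcal A^5$.

The maps $w(0)/|w(0)|$ and $w(1)/|w(1)|$ are continuous on $\mathcal A$. On our sphere, the first is the identity and the second is constant, so they are not homotopic. On $\mathcal A^3$ they are homotopic, because there $x<1$ and $w$ never vanishes. This completes the proof of Theorem 2. ∎

The obstruction here is the tent of height $1$, with cost $4$. It is reflected at $x=1$ like a billiard ball, by a phase point outside the closure in measure of its control.

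Nondegeneracy cannot be dropped from the definition of $\mathcal A$. Take $\dot x=u^2-u^4$, $x(0)=x(1)=0$, $u^2\le4$, $F=u$, with a large inactive bound on $x$. Then $u\equiv0$ is isolated in the uniform topology, like the rigid curves of [12]. Yet no extremal has cost $0$. Indeed, by (6), $\alpha>0$ forces $u<0$, while $\alpha=0$ forces $\dot x$ to be a nonzero constant.

## VI.

*Proof of Theorem 3.* We use Browder's theorem [13]. If $Y$ is a nonempty compact convex subset of a locally convex space and $\Phi:[0,1]\times Y\to Y$ is continuous, then $\{(s,\rho):\Phi(s,\rho)=\rho\}$ contains a compact connected set that meets both $s=0$ and $s=1$.

Fix a closed ball $B$ whose interior contains all admissible control values. Let $Y$ be the set of families $\rho_t$ of probability measures on $B$. For $(s,\rho)$ and $k>0$, let $x$ be the trajectory from $x_0$. Put

$$H^k=\psi_xf-F-k\sum_i(G_i^+)^2,$$

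and define $\psi_x$ by

$$-\dot\psi_x=\int H^k_x\,d\rho_t,\qquad\psi_x(1)=-2k(x(1)-x_1).$$

Apply Browder's theorem to the map that sends $(s,\rho)$ to the probability densities on $B$ proportional to $\exp(jH^k)$. Let $j\to\infty$ and take a Hausdorff limit. We obtain a compact connected set, meeting $s=0$ and $s=1$, on which $\rho_t$ is carried by the maximizers of $H^k$.

On this set put $\alpha=1$, $\lambda_i=2kG_i^+\rho$, and $\psi_t=-\max_BH^k$. Differentiating the maximum and averaging with $\rho_t$ gives $-\dot\psi_t=\int H_t^k\,d\rho_t$, so (4) holds. Normalize the multipliers by (3), and let $\mathcal C$ be a Hausdorff limit of these sets of tuples as $k\to\infty$. It is compact and connected, and it meets $s=0$ and $s=1$.

At a point of $\mathcal C$ with $\alpha>0$, the unnormalized multipliers were bounded, so $\rho$ is admissible. For $s=0$, convexity shows that the approximating processes minimize the penalized cost. So $\mathcal C$ contains an admissible minimizer for $s=0$.

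We claim that every point of $\mathcal C$ with admissible $\rho$ is a full extremal. Along an approximating sequence, $x(1)-x_1\to0$ and $\int G_i^+d\rho\to0$. So the unnormalized $\psi_x$ is $o(k)$. Compare a maximizer of $H^k$ with a control value admissible for the limit trajectory at the same instant. This shows that $G^+\to0$ uniformly on the supports.

Consequently the supports eventually miss $\partial B$, which gives (5), and the limit measures $\lambda_i$ are carried by $K_i$. Also the measures $k(G_i^+)^2\rho=\frac12G_i^+\lambda_i$ tend to zero after normalization. The normalized $\psi$ are bounded in variation, so a subsequence converges almost everywhere. Thus (3)–(5) pass to the limit, and the maximum condition for $H^k$ gives (6) for all $v\in U(y(t))$. This proves the claim.

If $\alpha>0$ throughout $\mathcal C$, take $\mathcal C$ itself. If $\alpha=0$ at the minimizer, take that single point. Otherwise take the closure of the component of $\mathcal C\cap\{\alpha>0\}$ that contains the minimizer. Its processes are admissible. It meets $\{\alpha=0\}$, because in a continuum the closure of any component of a proper open subset meets the boundary of that subset. ∎

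We close with some remarks on earlier work.

1. Phase points and their measure come from [1]. The theory was developed in [3]; see [4] for an account in English and [5] for recent work. These works give necessary conditions for minima. Here the principle is obtained at minimax levels as well. Part V shows that the phase points in the closure in measure are then no longer enough.

2. Morse theory has been developed for certain smooth control systems without mixed constraints [6, 7], and for geodesics with obstacles [8]. We know of no published deformation theorem under nonregular mixed constraints, nor of a published relation between the dimension of a family and the index of phase points. Continuation in a parameter is used to compute extremals in [14]. For first-order state constraints it is justified in [15] under second-order and structural hypotheses. Theorem 3 needs no such hypotheses, but it gives a connected set rather than a path.

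3. Several devices are borrowed. The change of time is due to Dubovitskii and Milyutin [2], and the loops of Lemma 4 to Gromov [10]. Assembling local descents follows nonsmooth critical point theory [9]. The use of general position to bound an index is modeled on [11]. There the index is that of the functional, whereas here it is that of the constraint.

4. Unlike [1], we assume smooth inequalities. Mixed equalities $g(y,u)=0$ of class $C^3$, with $g_u$ of full rank, can be reduced to this setting. Let $\pi(y,u)$ be the point of $\{g(y,\cdot)=0\}$ nearest to $u$. Substitute $\pi$ for $u$ in $f,F,G_i$, add $|u-\pi|^2$ to each $G_i$, and replace the equalities by a small upper bound on $|u-\pi|^2$. Moving $u$ along the segment to $\pi$ retracts the new sets of processes onto the old ones without changing the cost. Theorems 1 and 2 then apply, with the extremals of the new problem.
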